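\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[numbers,sort&compress]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\Vcal}{\mathcal{V}}
\newcommand{\op}{\mathrm{op}}

\title{All Requests as One Ball:\\
A Short Proof of the Cache--Update Frontier\\ for Strongly Convex Unlearning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An unlearning decoder can store $M$ bits before a deletion request and receive $B$ bits afterward. Al Ahsan, Shihab, and Swaqeeb bounded this tradeoff for $r$ possible requests in dimension $d$, finding leading coefficients $p_r=rd-r(r-1)/2$ for storage alone and $d$ for delivery alone. We give a simpler, self-contained proof. A reflection shows that the centered answers to any $k$ requests, written as the columns of a matrix, fill exactly an operator-norm ball of dimension $p_k$. Every bound then follows from the textbook estimate for covering a ball. One inequality replaces the two converses, and one code replaces three. The shorter argument also raises the joint lower bound by $3p_r/2$ bits and removes the factor $\log d$ from both remainders in the upper bound. We do not treat the ridge-specific results or claim optimality between the endpoints.
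\end{abstract}

\section{Introduction}

Two deletion requests against a quadratic objective in the plane already show the mechanism. If the inverse Hessian is $H$, the two corrections are multiples of $(H_{11},H_{21})$ and $(H_{12},H_{22})$. A message sent after the request describes two numbers. A cache that must serve either request describes three, because $H_{12}=H_{21}$. The cache--update frontier of Al Ahsan, Shihab, and Swaqeeb \cite[Theorem~3.3]{source} turns this count into bounds on bits, for any dimension $d$ and any number $r\le d$ of requests.

Their proof identifies the set of possible answers to one request, which is a Euclidean ball. For several requests it approximates the corresponding set twice: from inside by a special family of matrices for the converse, and from outside by a coordinate cube for the code. Each approximation needs its own estimates. Both can be dropped, because the set itself is a ball.

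\begin{center}
\fbox{\begin{minipage}{0.92\linewidth}\small
\emph{Answer matrix.} Put the answers to $k$ requests side by side and subtract their public centers. The resulting $d\times k$ matrix has one symmetric $k\times k$ block and obeys an operator-norm bound. It satisfies no other constraint.
\end{minipage}}
\end{center}

We use this fact in three ways. First, the case $k=1$ gives the single-request results, Theorem~\ref{thm:single} and Corollary~\ref{cor:partial}. Second, any code covers the ball, which gives the converse in Theorem~\ref{thm:frontier} for every $k$ at once. Finally, a cover of the ball serves as a cache, which gives achievability, including both endpoints. The full proofs take about a page and invoke no outside result beyond elementary linear algebra and calculus.

The theorems are due to \cite{source}, apart from the sharper bounds in Theorem~\ref{thm:frontier}. The matrix fact in the box is also known. Our contribution is the derivation of the frontier from it.

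\section{Related work}

The closest work is \cite{source}, which contains the only earlier proof of the frontier that we know. We keep several of its ideas: centering the spectral interval, using a reflection to realize targets, counting the state jointly with the possible transcripts, and refining a coarse cache after the request. The cache--update model is studied in information theory by \cite{wang,timo}, and successive refinement by \cite{equitz}. Storage for unlearning under other interfaces is studied in \cite{ghazi,radic}.

Lemma~\ref{lem:ball} is the finite-dimensional form of Kre\u{\i}n's theorem on self-adjoint extensions of symmetric contractions \cite{krein}; see also \cite{dkw,sebestyen}. Bousselmi, Hendrickx, and Glineur give it as an interpolation condition for symmetric operators \cite[Theorem~3.3]{bousselmi}. We prove it in a few lines by combining the dilation device of Halmos \cite{halmos} with a block reflector \cite{schreiber}, and claim no priority for that argument. The single-request ball is equivalent to a known description of the possible minimizers of a smooth strongly convex function given one gradient \cite[Lemma~2.2]{zamani}. Lemma~\ref{lem:cover} is the standard volume estimate \cite[Section~4.2]{vershynin}.

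\paragraph{Operational convention.}
We use the deterministic fixed-length model of \cite{source}. An \emph{$(M,B)$ code at accuracy $\varepsilon$} assigns to the hidden objective one of at most $2^M$ states and, for each request, one of at most $2^B$ transcripts. From the state, request, transcript, and public data, the decoder must output a point within Euclidean distance $\varepsilon$ of the retraining target, for every objective and every request. Logarithms have base two, and balls are closed.

\section{Curvature identifiability from one ball}\label{sec:results}

Fix public constants $0<m\le L$ and put
\[
h=\frac{m^{-1}+L^{-1}}2,\qquad \delta=\frac{m^{-1}-L^{-1}}2.
\]
The inverses of the symmetric $d\times d$ matrices with spectrum in $[m,L]$ form the set
\begin{equation}
\Hcal=\{H=H^\top:L^{-1}I\preceq H\preceq m^{-1}I\}
=\{hI+\delta E:E=E^\top,\ \|E\|_\op\le1\}.
\label{eq:H}
\end{equation}

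Consider first a single request $Q$. The full objective $F_+=F_-+L_Q$ is the sum of a retained part and a deleted part. Let $w$ minimize $F_+$, let $w^-$ minimize $F_-$, and set $g=\nabla L_Q(w)$. The decoder knows $w$ and $g$ exactly.

\begin{theorem}[Single-request ambiguity; {\cite[Theorem~3.1]{source}}]
\label{thm:single}
Let $F_-$ be twice continuously differentiable, with $mI\preceq\nabla^2F_-\preceq LI$ on the segment from $w$ to $w^-$. The average $\bar A=\int_0^1\nabla^2F_-(w+t(w^--w))\,dt$ obeys the same bounds, and
\[
w^--w=\bar A^{-1}g\in\overline B(hg,\rho_Q),\qquad \rho_Q=\delta\|g\|_2.
\]
For fixed $w$ and $g$, the displacements $w^--w$ fill this ball over the family
\begin{equation}
L_Q(\theta)=g^\top(\theta-w),\quad
F_-(\theta)=\tfrac12(\theta-w)^\top A(\theta-w)-L_Q(\theta),\quad
mI\preceq A\preceq LI.
\label{eq:family}
\end{equation}
On this family, with no further state and $0<\varepsilon<\rho_Q$, the least transcript length satisfies
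\begin{equation}
d\log\frac{\rho_Q}{\varepsilon}\le B^\star(\varepsilon)\le
\left\lceil d\log\Bigl(1+\frac{2\rho_Q}{\varepsilon}\Bigr)\right\rceil.
\label{eq:single}
\end{equation}
\end{theorem}

Knowing one block of the curvature leaves the same problem in a smaller space.

\begin{corollary}[Known curvature block; {\cite[Corollary~3.2]{source}}]
\label{cor:partial}
Let $P$ be a public orthogonal projector of rank $s<d$, and let $P_\perp=I-P$. Restrict \eqref{eq:family} to matrices $A=A_\parallel\oplus A_\perp$ on the ranges of $P$ and $P_\perp$, with $A_\parallel$ fixed and known to the decoder. Then $P(w^--w)=A_\parallel^{-1}Pg$, while $P_\perp(w^--w)$ fills the ball in the range of $P_\perp$ with center $hP_\perp g$ and radius $\rho_\perp=\delta\|P_\perp g\|_2$. For $0<\varepsilon<\rho_\perp$, the bounds \eqref{eq:single} hold with $(d-s,\rho_\perp)$ in place of $(d,\rho_Q)$.
\end{corollary}

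The main theorem concerns an arbitrary cache, formed before the request is known. Assume $m<L$, and fix public $w\in\R^d$, $a>0$, and $1\le r\le d$. For a hidden $H\in\Hcal$, let
\[
F_H^+(\theta)=\tfrac12(\theta-w)^\top H^{-1}(\theta-w),\qquad
L_q(\theta)=ae_q^\top(\theta-w)\quad(q\in[r]).
\]
Request $q$ asks for the minimizer $w_q^-$ of $F_H^+-L_q$.

\begin{theorem}[Cache--update frontier; sharpened form of {\cite[Theorem~3.3]{source}}]
\label{thm:frontier}
The remainder $F_H^+-\sum_qL_q$ is strongly convex, and $w_q^-=w+aHe_q$. Put $\rho=a\delta$ and $p_k=kd-k(k-1)/2$, and let $0<\varepsilon\le\rho$. Every $(M,B)$ code that serves some set of $k\ge1$ requests at accuracy $\varepsilon$ satisfies
\begin{equation}
M+kB\ \ge\ p_k\log\frac{\rho}{\sqrt k\,\varepsilon}.
\label{eq:converse}
\end{equation}
For each $\alpha\in[0,1]$, some code serves all $r$ requests at accuracy $\varepsilon$ with
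\begin{equation}
M\le\alpha p_r\log\frac\rho\varepsilon+3p_r,\qquad
B\le(1-\alpha)d\log\frac\rho\varepsilon+3d.
\label{eq:code}
\end{equation}
This code has $M=0$ when $\alpha=0$ and $B=0$ when $\alpha=1$.
\end{theorem}

Theorem~\ref{thm:frontier} contains the original statement, which assumes $\varepsilon<\rho/(2\sqrt{2r})$. Taking $k=1$ gives its bound $M+B\ge d\log(\rho/\varepsilon)$ for each fixed request. Taking $k=r$ gives its joint bound
\[
M+rB\ge p_r\log\frac{\rho}{2\sqrt{2r}\,\varepsilon}
\]
with $3p_r/2$ bits to spare. Since $\rho$ depends only on $(m,L,a)$, Equation~\eqref{eq:code} gives
\[
M\le\alpha p_r\log(1/\varepsilon)+O(p_r),\qquad
B\le(1-\alpha)d\log(1/\varepsilon)+O(d),
\]
with constants depending only on $(m,L,a)$. The original remainders are $O(p_r\log d)$ and $O(d\log d)$.

\section{Comparison with the original proof}

Table~\ref{tab:compare} lists the steps of the two proofs of the frontier. Both use a reflection and the two-sided volume estimate. We apply the reflection to $k$ vectors at once, at the cost of one matrix square root, and we project the decoder's output onto a subspace. In exchange, the auxiliary matrix family, its norm inequality, the diameter argument, the scalar quantizer, and the separate endpoint codes all disappear.

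\begin{table}[ht]
\centering
\caption{Steps in the two proofs of the cache--update frontier.}
\label{tab:compare}
\small
\begin{tabular}{@{}p{2.6cm}p{7.2cm}p{5.2cm}@{}}
\toprule
Step & Proof in \cite{source} & Present proof\\
\midrule
Target geometry & Reflect one vector, treating zero separately & Reflect $k$ vectors, with no cases\\[3pt]
Converse & Cover the ball for one request. For all requests, restrict to matrices with a zero block, prove $\|D\|_F^2\le2\sum_q\|De_q\|_2^2$ there, bound the diameter of each codeword class, and compare volumes & Cover the ball, for any $k$\\[3pt]
Cache & Quantize entries on a grid and convert entry errors to column errors & Cover the same ball\\[3pt]
Transcript & Cover the residual ball & Unchanged\\[3pt]
Endpoints & Two further codes & Cases of the same code\\
\bottomrule
\end{tabular}
\end{table}

The simplification concerns the frontier. Our deductions of Theorem~\ref{thm:single} and Corollary~\ref{cor:partial} follow the already short ones in \cite{source}. We include them to show that they need no additional lemma.

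\section{Discussion, Limitations, and Conclusion}

The coefficients $d=p_1$ and $p_r$ are the dimensions of the answer ball for one request and for all requests. At the state-only endpoint, our bounds differ by at most $\frac12\log r+3$ bits per dimension, whatever the value of $d$. For $0<\alpha<1$ and $r>1$, the leading terms of the upper and lower bounds need not agree, as is also the case in \cite{source}. All statements are worst-case and concern deterministic codes. The ridge constructions, Gaussian-design results, and experiments of that paper are outside our scope.

\section*{Reproducibility statement}
Appendices~\ref{app:lemmas} and~\ref{app:proofs} contain every proof. No step relies on computation.

\section*{AI use disclosure}
The text and proofs of this paper were written by an AI system.

\appendix

\section{Reflection and covering lemmas}\label{app:lemmas}

\begin{lemma}[Columns of a symmetric contraction]
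\label{lem:ball}
Let $U\in\R^{d\times k}$ have orthonormal columns, and let $\Vcal_U=\{X\in\R^{d\times k}:U^\top X=X^\top U\}$. Then
\[
\{EU:E=E^\top,\ \|E\|_\op\le1\}=\{X\in\Vcal_U:\|X\|_\op\le1\}.
\]
\end{lemma}

\begin{proof}
The inclusion from left to right holds because $U^\top EU$ is symmetric and $\|EU\|_\op\le\|E\|_\op$. Given $X$ on the right, append $k$ rows to form
\[
\tilde U=\begin{pmatrix}U\\0\end{pmatrix},\qquad
\tilde X=\begin{pmatrix}X\\(I-X^\top X)^{1/2}\end{pmatrix}.
\]
Both have orthonormal columns, so their sum and difference are orthogonal, like the diagonals of a rhombus:
\[
(\tilde U+\tilde X)^\top(\tilde U-\tilde X)=I-U^\top X+X^\top U-I=0.
\]
The orthogonal reflection $J$ across the column space of $\tilde U+\tilde X$ therefore fixes $\tilde U+\tilde X$ and negates $\tilde U-\tilde X$. Adding gives $J\tilde U=\tilde X$. The upper-left $d\times d$ block $E$ of $J$ is symmetric, has norm at most one, and satisfies $EU=X$.
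\end{proof}

\begin{lemma}[Covering a ball]
\label{lem:cover}
In a $p$-dimensional normed space, the least number $N$ of balls of radius $t>0$ that cover a ball of radius $R$ satisfies $(R/t)^p\le N\le(1+2R/t)^p$.
\end{lemma}

\begin{proof}
Comparing volumes gives $Nt^p\ge R^p$. If points of the ball have pairwise distances greater than $t$, the balls of radius $t/2$ around them are disjoint and lie in a ball of radius $R+t/2$. There are thus at most $(1+2R/t)^p$ such points, and a maximal set of them gives a cover.
\end{proof}

\section{Proofs of the main results}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:single}}

Optimality gives $\nabla F_-(w)=-g$ and $\nabla F_-(w^-)=0$. Integrating the Hessian along the segment yields $\bar A(w^--w)=g$. Averaging preserves the spectral bounds, so $\bar A^{-1}\in\Hcal$. By \eqref{eq:H} and Lemma~\ref{lem:ball} with the single column $U=g/\|g\|_2$,
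\[
\{Hg:H\in\Hcal\}=\overline B(hg,\delta\|g\|_2),
\]
an identity that is trivial when $g=0$. In the family \eqref{eq:family}, the full minimizer is $w$ and the displacement is $A^{-1}g$, where $A^{-1}$ ranges over all of $\Hcal$. Hence the ball is filled. A code without state amounts to a list of outputs whose $\varepsilon$-balls cover the targets, so Lemma~\ref{lem:cover} gives \eqref{eq:single}. \qed

\subsection{Proof of Corollary~\ref{cor:partial}}

We have $A^{-1}g=A_\parallel^{-1}Pg+A_\perp^{-1}P_\perp g$. The decoder knows the first term, and projecting its estimate of the second onto the range of $P_\perp$ cannot increase the error. Apply Theorem~\ref{thm:single} in that space. \qed

\subsection{Proof of Theorem~\ref{thm:frontier}}

The remainder has Hessian $H^{-1}\succeq mI$, and the first-order condition $H^{-1}(w_q^--w)=ae_q$ gives the target. Fix $k$ requests, let $U$ have the corresponding vectors $e_q$ as columns, and set
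\[
X=a(H-hI)U.
\]
The columns of $X$ are the targets $w_q^-$ minus the public vectors $w+ahe_q$, so answering a request means estimating a column of $X$. By \eqref{eq:H} and Lemma~\ref{lem:ball}, $X$ ranges over exactly the operator-norm ball $K$ of radius $\rho$ about zero in $\Vcal_U$. Symmetry of the block $U^\top X$ imposes $k(k-1)/2$ independent equations, so $\dim\Vcal_U=p_k$.

\paragraph{Converse.}
The state and the $k$ transcripts take at most $2^{M+kB}$ joint values, and they determine $X$ to Frobenius error $\sqrt k\,\varepsilon$. Projecting the estimate orthogonally onto $\Vcal_U$ does not increase this error. Thus at most $2^{M+kB}$ Frobenius balls of radius $\sqrt k\,\varepsilon$ in $\Vcal_U$ cover $K$. Since $\|\cdot\|_\op\le\|\cdot\|_F$, the set $K$ contains the Frobenius ball of radius $\rho$ in $\Vcal_U$. Lemma~\ref{lem:cover} gives \eqref{eq:converse}.

\paragraph{Achievability.}
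Take $k=r$ and $\eta=\rho^{1-\alpha}\varepsilon^\alpha\in[\varepsilon,\rho]$. Fix a smallest cover of $K$ by operator-norm balls of radius $\eta$, and let the state name a center $C$ with $\|X-C\|_\op\le\eta$. The requested column of $X-C$ lies in $\overline B(0,\eta)\subset\R^d$. Let the transcript name a ball containing it in a smallest $\varepsilon$-cover of $\overline B(0,\eta)$. Adding the center of that ball to the column of $C$ gives error at most $\varepsilon$. By Lemma~\ref{lem:cover},
\[
M\le\lceil p_r\log(3\rho/\eta)\rceil,\qquad
B\le\lceil d\log(3\eta/\varepsilon)\rceil,
\]
which implies \eqref{eq:code} because $1+\log3<3$. At $\alpha=0$ we have $\eta=\rho$, so the first cover is a single ball and $M=0$. At $\alpha=1$ we have $\eta=\varepsilon$, so the second is a single ball and $B=0$. \qed

\end{document}
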